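\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\ett}{\mathbf{1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\title{A short convergence proof for globally solving the Gromov-Wasserstein
problem in low dimensional Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof that the cutting plane algorithm of Ryner,
Kronqvist and Karlsson solves the squared Euclidean Gromov-Wasserstein problem
to global optimality. Completing the square in a cut shows that the optimality
gap is at most the squared distance from the current iterate to any earlier one.
Convergence then follows from the pigeonhole principle. The same lines show
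that, for point clouds in dimensions $\ell_x$ and $\ell_y$, the unmodified
algorithm reaches tolerance $\epsilon$ in $O(\epsilon^{-\ell_x\ell_y/2})$
iterations. A short additional argument shows that it terminates even when the
tolerance is zero.
\end{abstract}

\section{Introduction}

Two data sets often have to be compared although they share no coordinate
system. The Gromov-Wasserstein framework \cite{memoli,peyre} does this by looking
for a matching that distorts the distances within the sets as little as possible.
Its applications include word embeddings \cite{alvarez} and single-cell data
\cite{demetci}. The optimization problem is not convex, so a local method may
return a poor matching, particularly for nearly symmetric objects.

For point clouds in low dimensional Euclidean spaces, Ryner, Kronqvist and
Karlsson \cite{rkk} introduced a cutting plane algorithm that maintains an upper
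and a lower bound on the global optimum. Their main theorem
\cite[Theorem~1]{rkk} states that the gap between the bounds tends to zero. The
proof follows a classical pattern for outer approximation methods
\cite{kelley,hoffman}. It estimates the distance from an iterate to its cut by
the Cauchy-Schwarz inequality, bounds the gradient uniformly, and obtains a
contradiction from a convergent subsequence. This is the simplest earlier proof
that we know, and the same authors use it again for $k$-means clustering
\cite{kmeans}. Soubrier, Woollard, Warren and Dao Duc \cite{soubrier} recently
obtained a convergence rate for a different algorithm, which chooses its cuts by
comparing inner and outer approximations. They note that only convergence was
available for the algorithm of \cite{rkk}.

In this paper we keep the algorithm and change the quantities that are compared.
We compare the upper bound from one iteration with the lower bound from a
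\emph{later} one. The inequality needed for convergence is then the cut itself,
with the square completed. The counting that finishes the proof is standard in
global optimization, for instance in the analysis of the Piyavskii-Shubert method
\cite{bouttier}; see also \cite{breiman} for quadratic envelopes. The exponent
that we obtain is the one Vavasis \cite{vavasis} obtained for low rank concave
quadratic programs by searching a fixed grid.

The contributions are the following.
\begin{itemize}
\item We prove the convergence theorem of \cite{rkk}, for all data and all ways
of breaking ties, by one chain of inequalities and the pigeonhole principle.
\item We read off an explicit iteration bound from that proof. After
normalization, it does not depend on the number of points.
\item We show that the gap is exactly zero after finitely many iterations, as was
observed numerically in \cite[Section~5.2]{rkk}.
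\end{itemize}

Section~\ref{sec:problem} recalls the problem and its low rank form.
Section~\ref{sec:algorithm} states the algorithm, and the new proof is in
Section~\ref{sec:proof}. The two refinements follow in
Sections~\ref{sec:rate} and~\ref{sec:finite}, and Section~\ref{sec:discussion}
compares the proof with the original one. No result of \cite{rkk} is assumed.

\section{The Gromov-Wasserstein problem and its low rank form}\label{sec:problem}

The formulation in this section is due to \cite{rkk}. It identifies the value
that the algorithm computes. The convergence proof uses only the definitions
\eqref{eq:f} and \eqref{eq:F}.

Let $X=(x_1,\dots,x_n)\in\mR^{\ell_x\times n}$ and
$Y=(y_1,\dots,y_n)\in\mR^{\ell_y\times n}$ be point clouds, with squared distance
matrices $C_x=(\|x_i-x_j\|^2)_{i,j}$ and $C_y=(\|y_i-y_j\|^2)_{i,j}$. All norms
and inner products of matrices are Frobenius. Write $P$ for the set of
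$n\times n$ permutation matrices and $\overline P$ for the set of doubly
stochastic matrices. The Gromov-Wasserstein problem is
\begin{equation}\label{eq:GW}
\min_{\Gamma\in P}\ \tfrac12\|C_x-\Gamma C_y\Gamma^T\|^2 .
\end{equation}
Let $\ett$ be the vector of ones, let $m_x=(\|x_i\|^2)_i$ and
$m_y=(\|y_i\|^2)_i$, and put
\begin{align*}
L&=2n\,m_xm_y^T-4m_x\ett^TY^TY-4X^TX\ett m_y^T,\\
c_0&=\tfrac12\bigl(\|C_x\|^2+\|C_y\|^2\bigr)-2(\ett^Tm_x)(\ett^Tm_y).
\end{align*}
In the space of points $z=(w,W)\in\mR\times\mR^{\ell_x\times\ell_y}$, define the
objective
\begin{equation}\label{eq:f}
f(z)=c_0-w-\|W\|^2
\end{equation}
and the polytope
\begin{equation}\label{eq:F}
\cF=\{z(\Gamma):\Gamma\in\overline P\},\qquad
z(\Gamma)=\bigl(\langle L,\Gamma\rangle,\,2X\Gamma Y^T\bigr).
\end{equation}

\begin{prop}[\cite{rkk}]
The optimal value of \eqref{eq:GW} is $\min_{\cF}f$.
\end{prop}

\begin{proof}
Let $\Gamma\in P$. Since $\Gamma\ett=\Gamma^T\ett=\ett$, we have $C_x=A-2X^TX$
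and $\Gamma C_y\Gamma^T=B-2\Gamma Y^TY\Gamma^T$, where $A=\ett m_x^T+m_x\ett^T$
and $B=\ett(\Gamma m_y)^T+\Gamma m_y\ett^T$. Multiplying out gives
\begin{align*}
\langle C_x,\Gamma C_y\Gamma^T\rangle
={}&2(\ett^Tm_x)(\ett^Tm_y)+2n\,m_x^T\Gamma m_y\\
&-4m_x^T\Gamma Y^TY\ett-4\,\ett^TX^TX\Gamma m_y+4\|X\Gamma Y^T\|^2 .
\end{align*}
The three middle terms add up to $\langle L,\Gamma\rangle$, so the objective in
\eqref{eq:GW} equals $f(z(\Gamma))$. This is a concave function of $\Gamma$, and
$\overline P$ is the convex hull of $P$ by Birkhoff's theorem \cite{birkhoff}.
Its minima over $P$ and $\overline P$ therefore agree.
\end{proof}

\section{The cutting plane algorithm}\label{sec:algorithm}

The algorithm minimizes $f$ over shrinking polytopes $Q_1\supseteq
Q_2\supseteq\cdots$. The first, $Q_1$, is the smallest axis-parallel box that
contains $\cF$. Iteration $k$ finds a minimizer $z_k=(w_k,W_k)$ of $f$ over
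$Q_k$, and then a solution $\Gamma_k$ of the optimal transport problem
\begin{equation}\label{eq:OT}
\max_{\Gamma\in\overline P}\ \langle 4X^TW_kY+L,\Gamma\rangle
=\max_{(w,W)\in\cF}\ \bigl(w+2\langle W_k,W\rangle\bigr).
\end{equation}
With $\hat z_k=(\hat w_k,\hat W_k)=z(\Gamma_k)$, it adds the cut
\begin{equation}\label{eq:cut}
w+2\langle W_k,W\rangle\le \hat w_k+2\langle W_k,\hat W_k\rangle .
\end{equation}
Algorithm~\ref{alg} collects these steps. It is Algorithm~1 of \cite{rkk}, with
the iterations numbered from~$1$. Whenever a subproblem has several optimal
solutions, any of them may be chosen.

\begin{algorithm}[ht]
\caption{The algorithm of Ryner, Kronqvist and Karlsson}\label{alg}
\begin{algorithmic}
\State \textbf{Input} $X$, $Y$ and a tolerance $\epsilon\ge0$
\State $Q_1\gets$ the bounding box of $\cF$
\For{$k=1,2,\dots$}
\State $z_k\gets$ a minimizer of $f$ over $Q_k$
\State $\hat z_k\gets z(\Gamma_k)$, where $\Gamma_k$ solves \eqref{eq:OT}
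\State $g_k\gets\min_{j\le k}f(\hat z_j)-f(z_k)$
\hfill (Upper bound minus lower bound)
\State $Q_{k+1}\gets\{z\in Q_k: z\text{ satisfies \eqref{eq:cut}}\}$
\State \textbf{stop} if $g_k\le\epsilon$
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:OT}, every cut holds on $\cF$. Thus $Q_k$ is a compact set
containing $\cF$, the minimizer $z_k$ exists, and
\begin{equation}\label{eq:bounds}
f(z_k)\le\min_{\cF}f\le\min_{j\le k}f(\hat z_j).
\end{equation}
In particular, the gap $g_k$ is nonnegative.

\subsection{Proof of convergence of Algorithm~\ref{alg}}\label{sec:proof}

Let $d=\ell_x\ell_y$. Let $\cB\subset\mR^{\ell_x\times\ell_y}$ be the box of
$W$-components of $Q_1$, and let $D$ be its diameter.

\begin{thm}\label{thm:main}
For every integer $m\ge1$, at most $m^d$ iterations of Algorithm~\ref{alg} have
$g_k>(D/m)^2$. In particular, for $\epsilon=0$ the gap converges to $0$: either
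the algorithm stops with $g_k=0$, or $g_k\to0$.
\end{thm}

\begin{proof}
Complete the square by setting
\[
f_j(z):=f(z)+\|W-W_j\|^2=c_0+\|W_j\|^2-\bigl(w+2\langle W_j,W\rangle\bigr).
\]
The $j$th cut says precisely that $f_j(\hat z_j)\le f_j(z)$. For $k>j$ the point
$z_k$ satisfies this cut, so
\[
f(\hat z_j)\le f_j(\hat z_j)\le f_j(z_k)=f(z_k)+\|W_k-W_j\|^2,
\]
and hence
\begin{equation}\label{eq:key}
g_k\le\|W_k-W_j\|^2\qquad\text{for all }j<k.
\end{equation}
Divide each side of $\cB$ into $m$ equal parts, which covers $\cB$ by $m^d$ cells
of diameter $D/m$. By \eqref{eq:key}, only the first iterate $W_k$ to fall in a
given cell can have $g_k>(D/m)^2$.
\end{proof}

This proves \cite[Theorem~1]{rkk} in full. By \eqref{eq:bounds}, both bounds
converge to the optimal value of \eqref{eq:GW}. The next two subsections go
beyond that theorem.

\subsection{Convergence rate}\label{sec:rate}

The objective in \eqref{eq:GW} is a sum of $n^2$ terms, so it is natural to
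measure the tolerance in units of $n^2$.

\begin{cor}\label{cor:rate}
Let $\epsilon>0$, and let $m$ be a positive integer with
$m\ge4\|X\|\|Y\|/\sqrt\epsilon$. Then Algorithm~\ref{alg} stops within $m^d+1$
iterations. In particular, if all $x_i$ and $y_i$ have norm at most $1$ and
$\epsilon=\delta n^2$, it stops within
$\lceil4/\sqrt\delta\,\rceil^{\ell_x\ell_y}+1$ iterations.
\end{cor}

\begin{proof}
Let $X_a$ and $Y_b$ be rows of $X$ and $Y$. The inequality
$|X_a\Gamma Y_b^T|\le\|X_a\|\|Y_b\|$ holds for $\Gamma\in P$, and by convexity
for $\Gamma\in\overline P$. So side $(a,b)$ of $\cB$ has length at most
$4\|X_a\|\|Y_b\|$, and summing squares gives $D\le4\|X\|\|Y\|$. Thus
$(D/m)^2\le\epsilon$, and by Theorem~\ref{thm:main} the stopping test fails at
most $m^d$ times. For points of norm at most $1$ we have $\|X\|\|Y\|\le n$.
\end{proof}

\subsection{Finite termination}\label{sec:finite}

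The cuts need not define facets of $\cF$, and different cuts may touch $\cF$ at
the same vertex. Finite termination therefore needs an argument. We use an angle
estimate of the kind familiar from the Besicovitch covering theorem.

\begin{thm}\label{thm:finite}
With $\epsilon=0$, Algorithm~\ref{alg} stops after finitely many iterations.
\end{thm}

\begin{proof}
Suppose that $g_k>0$ for all $k$. By \eqref{eq:key}, the matrices $W_k$ are then
distinct. Each affine function $f_j$ attains its minimum over the polytope $\cF$
at a vertex, and by \eqref{eq:OT} this minimum is $f_j(\hat z_j)$. Hence there
are a vertex $\bar z=(\bar w,\bar W)$ and an infinite set $J$ such that
$f_j(\bar z)=f_j(\hat z_j)$ for all $j\in J$. Put $U_j=W_j-\bar W$. After
removing at most one index from $J$, we have $U_j\ne0$ for all $j\in J$.

Let $j<k$ belong to $J$. The $j$th cut gives $f_j(\bar z)\le f_j(z_k)$, while
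\eqref{eq:bounds} gives $f(\bar z)\ge f(z_k)$. Subtracting, we get
$\|U_j\|^2\le\|U_k-U_j\|^2$, that is,
\begin{equation}\label{eq:angle}
2\langle U_j,U_k\rangle\le\|U_k\|^2 .
\end{equation}
The unit sphere is compact, so we may replace $J$ by an infinite subset on which
the directions $U_j/\|U_j\|$ have pairwise inner products at least $3/4$. Then
\eqref{eq:angle} gives $\|U_k\|\ge\frac32\|U_j\|>0$ for all $j<k$ in $J$. The
norms $\|U_k\|$ are therefore unbounded, which contradicts $W_k\in\cB$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In our notation, the proof in \cite{rkk} compares the two points of one iteration
and derives
\[
f(\hat z_j)-f(z_j)\le w_j-w_k+2\langle W_j,W_j-W_k\rangle,\qquad j<k.
\]
To turn the right side into a distance, it then needs the Cauchy-Schwarz
inequality and a uniform bound on the gradient of $f$. With $z_k$ in place of
$z_j$ on the left, the first order terms cancel and the right side becomes
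$\|W_k-W_j\|^2$. Both estimates disappear, and so does the variable $w$. The two
proofs share the discarding of the square $\|\hat W_j-W_j\|^2$ and the principle
that a bounded set has room for only finitely many separated points. Counting
cells with the original separation estimate would give $O(\epsilon^{-(d+1)})$
iterations, whereas \eqref{eq:key} gives $O(\epsilon^{-d/2})$.

The cancellation relies on $f$ being quadratic. The same completion of the square
underlies the variational formula for the Gromov-Wasserstein distance in
\cite{zhang}. The only property of $\cF$ used in Theorem~\ref{thm:main} is that
it is a nonempty compact set.

As in \cite{rkk}, the subproblems are assumed to be solved exactly.
Corollary~\ref{cor:rate} is a worst case bound on the number of iterations, and
it does not explain the linear convergence seen in the experiments of \cite{rkk}.
Theorem~\ref{thm:finite} gives no bound on the iteration at which the gap closes.

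\end{document}
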